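\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{enumitem,amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Gaussian free field fluctuations for the invariant measure of random walks on nearest neighbours graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
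\maketitle

\begin{abstract}
We determine the limit law of the invariant measure of the random walk on the directed $k$-nearest neighbours graph of a uniform Poisson sample of intensity $n$ on the torus. The result holds in every dimension $d\ge2$ and for all $k$ between a power of $\log n$ and $o(n)$. There is a transition at $k\asymp n^{4/(3d+4)}$. Above it, the fluctuations are a white noise and the invariant measure is an asymptotically efficient estimator. Below it, they are a Gaussian free field, independent of the empirical process of the sample. We also find the exact order of the Wasserstein distance to the limit. The proof rests on a multiscale version of Stein's method which does not require the generators to converge.
\end{abstract}

\section{Introduction}

Let $K$ be a Markov kernel with invariant probability measure $\nu$, and let $Q$ be a simpler kernel whose invariant measure $\mu$ is known. If $u$ solves Stein's equation $(I-Q)u=\phi-\mu(\phi)$, then
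\[
\nu(\phi)-\mu(\phi)=\nu\big((K-Q)u\big).
\]
Results on steady-state diffusion approximation \cite{Gurvich,Braverman,Bonis} compare generators in this way, with a diffusion in the role of $Q$, and bound the difference in absolute value. They are informative only when the generators are close.

An important example is the random walk on the directed $k$-nearest neighbours graph of $n$ points with density $f$ in dimension $d$. Von Luxburg and Alamgir \cite{roadmap} asked whether this unweighted graph retains the information needed to estimate $f$. Hashimoto, Sun and Jaakkola \cite{Hashimoto} showed that the invariant measure $\pi_{k,n}$ of the walk converges to the measure $\tilde\mu$ with density proportional to $f^{2+2/d}$, provided that $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. They observed numerically that much smaller values of $k$ suffice. On the torus, Bonis \cite{Bonis} gives the Wasserstein bound
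\begin{equation}\label{eq:Bonis}
W_2(\pi_{k,n},\tilde\mu)\le C\left(\sqrt{\frac{\log n}{k}}\Big(\frac nk\Big)^{1/d}+\Big(\frac kn\Big)^{1/d}\right)
\end{equation}
and notes that it is probably not optimal. This bound tends to zero in the same range of $k$, and is never of smaller order than $n^{-1/(d+4)}$. The results of \cite{Guerin} on directed graphs also rely on generator convergence, while the spectral estimates of \cite{Calder} concern symmetrized graphs. To our knowledge, the literature gives neither the order nor the limit law of $\pi_{k,n}-\tilde\mu$ for any density.

We obtain both when the density is uniform and the sample size is Poisson. For $d\ge2$ and $(\log n)^{C}\le k=o(n)$, we show that
\begin{equation}\label{eq:informal}
\sqrt n\,(\pi_{k,n}-\tilde\mu)\approx\Big(2+\frac2d\Big)\cW+c_d\,\frac{(n/k)^{1/d}}{k^{3/4}}\,\cH ,
\end{equation}
where $\cW$ is the white noise limit of the empirical process, $\cH$ is an independent Gaussian free field and $c_d>0$ is explicit. The first term is the error of an optimal estimator that sees the points themselves. The second is the price of using the random walk. It dominates exactly when $k\ll n^{4/(3d+4)}$, a threshold lying well inside the range where the generators diverge. The limit theorem extends to densities at distance $O(n^{-1/2})$ from the uniform one. We do not treat a fixed non-uniform density, and we do not optimize the power of $\log n$.

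When the generators diverge, the walk is a non-reversible random walk in a random environment. Isotropic models with fixed weak disorder were analysed by renormalization for $d\ge3$ in \cite{BK,SZ}, and an invariant measure was constructed in \cite{Fehrman}. We borrow from these works the idea that symmetry centres the drift at every scale, after which averaging reduces it. Our disorder tends to zero with $n$. This allows a much simpler scheme, which covers $d=2$ and gives an expansion to every order. Other quantitative results on invariant measures concern ballistic \cite{Campos} or balanced \cite{Guo} environments. For reversible models, Gaussian limits related to the free field appear in \cite{Mourrat}.

The general expansion is presented in Section~\ref{sec:main}. Section~\ref{sec:local} collects local estimates on the nearest neighbours kernel. In Section~\ref{sec:graph} we state and prove (\ref{eq:informal}) and its consequences, using a cancellation established in Section~\ref{sec:second}.

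\section{Notations}
\label{sec:notations}

Throughout, $d\ge2$ is fixed, $n$ is large and $\ell=\log n$. The constants $C,c>0$ depend only on $d$. We write $X\prec Y$, or $X=O_\prec(Y)$, when $|X|\le\ell^CY$. The norm of $L^2(\PP)$ is denoted by $\|\cdot\|_2$, the closed ball by $B(x,r)$ and the volume of $B(0,1)$ by $\omega$.

For $100\le L\le n$, let $\cT_L=(\RR/L\ZZ)^d$. Functions and measures on $\cT_L$ are identified with periodic ones on $\RR^d$. A kernel $T$ maps a function $g$ to $Tg$ and a measure $\nu$ to $\nu T$. We set $e_\xi(x)=\exp(i\xi\cdot x)$ and $\xi_*=\min(1,|\xi|)$. A \emph{frequency} is a nonzero element of $(2\pi/L)\ZZ^d$.

Let $Qg(x)$, $Sg(x)$ and $\Pi g$ be the averages of $g$ over $B(x,1)$, over its boundary and over $\cT_L$. For a measure $\rho$, we write $Q\rho(x)=\rho(B(x,1))/\omega$. The symbols defined by $Qe_\xi=\kappa(\xi)e_\xi$ and $Se_\xi=\sigma(\xi)e_\xi$ satisfy
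\[
1-\kappa(\xi)\ge c\,\xi_*^2,\qquad|\kappa(\xi)|+|\nabla\kappa(\xi)|\le C(1+|\xi|)^{-(d+1)/2}.
\]
As $\xi\to0$, we have $1-\kappa(\xi)\sim|\xi|^2/(2d+4)$ and $1-\sigma(\xi)\sim|\xi|^2/(2d)$.

We use three standard facts on the density $q_t$ of $Q^t$. There is $p=p(d)$ such that
\begin{equation}\label{eq:heat}
\|\nabla^aq_t\|_{L^1(\RR^d)}\le Ct^{-a/2}\qquad(t\ge p,\ a\le d+2).
\end{equation}
The periodization of $q_t$ is at most $C\min(\sqrt t,L)^{-d}$. Lastly, $Q^t-\Pi$ has norm at most $C\exp(-ct/L^2)$ on bounded periodic functions. Thus $G=\sum_{t\ge0}(Q^t-\Pi)$ solves Stein's equation: $(I-Q)G=G(I-Q)=I-\Pi$.

We will have to compare atomic kernels with $Q$, and the supremum norm is not suited to this. Fix $M\in[1,n]$. Let $\mathcal M$ be the set of signed measures $\varsigma$ on $B(0,2)$ with total variation at most $M$, such that $|\varsigma(B(z,1))|\le1$ for all $z$ and $|\varsigma(e_\xi)|\le1$ for all $|\xi|\le n$. Let
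\[
|g|_x=\sup_{\varsigma\in\mathcal M}\Big|\int g(x+y)\,\varsigma(dy)\Big|,\qquad\|g\|_*=\sup_x|g|_x .
\]
Then $|g(x)|\le|g|_x$, $\|e_\xi\|_*=1$ for $|\xi|\le n$, and
\begin{equation}\label{eq:norm}
|Qg|_x\le C\sup_{B(x,3)}|g|,\qquad|g|_x\le C\|g\|_{C^{d+2}(B(x,3))}.
\end{equation}
The last bound follows from a smooth cutoff and Fourier inversion, since $|\varsigma(e_\xi)|\le1+|\xi|$ for all $\xi$. Finally, $\|T\|_{(r)}$ is the best constant in the inequality $|Tg|_x\le\|T\|_{(r)}\sup_{y\in B(x,r)}|g|_y$. If $T$ is the convolution with a measure on $B(0,r)$, this constant is at most the total variation of the measure.

\section{A general expansion for invariant measures of random kernels}
\label{sec:main}

\subsection{Statement}

Let $\eta$ be a homogeneous Poisson process on $\cT_L$, and let $W$ be a complex kernel on $\RR^d$ depending measurably on $\eta$.

\begin{assumption}\label{ass:main}
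\begin{enumerate}[label=(\roman*)]
\item The measure $W(x,\cdot)$ has total mass zero, is supported in $B(x,4)$ and depends only on the restriction of $\eta$ to this ball.
\item The map $\eta\mapsto W$ commutes with translations and with the reflection $x\mapsto-x$.
\item On an event $\Omega$, we have $\|W\|_{(4)}\le\delta$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\delta_0=\ell^{-2d-13}$ and suppose that Assumption~\ref{ass:main} holds with $1/n\le\delta\le\delta_0/2$. Fix an integer $q\ge0$. For large $n$, the following holds with probability at least $\PP(\Omega)-\exp(-\ell^3)$. For every nonnegative measure $\nu$ on $\cT_L$ with mass $L^d$ such that $\nu(I-Q)=\nu W$, and every frequency $\xi$ with $|\xi|\le n$,
\[
\Big|\nu(e_\xi)-\sum_{i=1}^q\int_{\cT_L}(WG)^ie_\xi\,dx\Big|\le3\Big(\frac\delta{\delta_0}\Big)^{q+1}\frac{L^{d/2}}{\xi_*}.
\]
\end{theorem}

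The equation for $\nu$ says that it is invariant under $Q+W$. After diffusive rescaling to the unit torus, this kernel may have a drift of size $\delta L$, so a direct comparison of generators requires $\delta L\to0$. Theorem~\ref{thm:main} only requires $\delta$ to be logarithmically small.

\subsection{Proof}

\subsubsection{Iterating Stein's equation}

We solve Stein's equation one scale at a time. Let $L_j=4^j$ and $r_j=\ell^2L_j$, and let $J\le\ell$ satisfy $L\le L_J<4L$. Fix a smooth radial function $\chi:\RR^d\to[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Let $G_j$ be the convolution obtained by multiplying the kernel of $\sum_{0\le t<L_j^2}Q^t$ by $\chi(\cdot/r_j)$, and let
\[
H_j=I-(I-Q)G_j .
\]
By Hoeffding's inequality, $H_j$ is within $\exp(-\ell^3)$ of $Q^{L_j^2}$ in total variation. Define
\begin{equation}\label{eq:scheme}
W_0=W,\qquad W_{j+1}=(H_j+W_jG_j)W_j .
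\end{equation}
If $\nu(I-Q)=\nu W_j$, then $\nu(H_j+W_jG_j)=\nu$. Hence, for $\nu$ as in the theorem,
\begin{equation}\label{eq:stein}
\nu(I-Q)=\nu W_j\quad\text{for all }j.
\end{equation}
Each $W_j$ satisfies items (i) and (ii) of Assumption~\ref{ass:main}, with the radius $4$ replaced by $r_j$.

\subsubsection{Bounds at each scale}

\begin{lemma}\label{lem:scales}
Suppose that Assumption~\ref{ass:main} holds with $\delta=\delta_0$. Let $e=e_\xi$ for a frequency with $|\xi|\le n$, and let $\cA=W_JG$. On $\Omega$, outside an event of probability $\exp(-c\ell^4)$, we have $\|\cA g\|_*\le\frac14\|g\|_*$ for all bounded periodic $g$, and
\[
\sum_{i\ge1}\Big|\int_{\cT_L}\cA^ie\,dx\Big|\le\frac{L^{d/2}}{\xi_*}.
\]
\end{lemma}

\begin{proof}
We follow two families of fields. The first is the drift $b_j(x)=\int(y-x)W_j(x,dy)$, which satisfies
\[
b_{j+1}=H_jb_j+f'_{j+1},\qquad f'_{j+1}=W_jG_jb_j,\qquad f'_0=b_0 .
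\]
The second comes from a decomposition $W_je=c_je+\beta_j$ with deterministic $c_j$. Let $\hat G_j$ and $\hat H_j$ be the symbols of $G_j$ and $H_j$ at $\xi$. Set $f_0=We$, $c_0=\bar f_0$, $\beta_0=f_0-\bar f_0e$ and
\begin{gather*}
f_{j+1}=W_jG_j\beta_j+c_j\hat G_j\beta_j,\\
\beta_{j+1}=H_j\beta_j+f_{j+1}-\bar f_{j+1}e,\qquad c_{j+1}=c_j\hat H_j+c_j^2\hat G_j+\bar f_{j+1}.
\end{gather*}
By (\ref{eq:scheme}), the decomposition holds for any choice of the numbers $\bar f_j$.

We now choose these numbers. By (\ref{eq:norm}) and $W1=0$, there is $C_1\ge1$ such that $\|f'_0\|_*\le C_1\delta_0$ and $\|f_0\|_*\le C_1\delta_0\xi_*$ on $\Omega$. Let $t_j=C_1\delta_0L_j^{-d/2}$ and define the truncated fields
\[
\tilde f'_j=f'_j1_{|f'_j|\le t_j},\qquad\tilde f_j=f_j1_{|f_j|\le t_j\xi_*}.
\]
We take $\bar f_j=\EE[\tilde f_j(0)]$. Then $\tilde f_j-\bar f_je$ is centred by translation invariance, and $\tilde f'_j$ is centred by reflection invariance. The values of these fields at $x$ depend only on $\eta$ in $B(x,r_j)$.

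With $\delta_1=\ell^{d+4}\delta_0$, we prove by induction on $j\le J$ that
\begin{equation}\label{eq:induction}
\|b_j\|_*\le\delta_1L_j^{-d/2},\qquad\|\beta_j\|_*\le\delta_1\xi_*L_j^{-d/2}.
\end{equation}

\emph{Step 1: averaging.} Let $F_i$ be $\tilde f'_i$ or $(\tilde f_i-\bar f_ie)/\xi_*$. For $i<j\le J$ with $j\ge2$, let $t=L_i^2+\dots+L_{j-1}^2$. Partition $\cT_L$ into cubes with side comparable to $\min(r_i,L)$. Each cube has mass at most $C(r_i/L_j)^d$ under $Q^{t-1}(x,\cdot)$. The cubes can be split into $C$ classes such that, within a class, the restrictions of $F_i$ are independent. Hoeffding's inequality gives
\[
|Q^{t-1}F_i(x)|\le\ell^2(r_i/L_j)^{d/2}t_i=C_1\ell^{d+2}\delta_0L_j^{-d/2}
\]
with probability at least $1-C\exp(-c\ell^4)$. The function $Q^{t-1}F_i$ is $Ct_i$-Lipschitz. A union bound over a grid of mesh $n^{-d}$, followed by (\ref{eq:norm}), therefore gives
\begin{equation}\label{eq:average}
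\|Q^tF_i\|_*\le C\ell^{d+2}\delta_0L_j^{-d/2}
\end{equation}
for all these $i,j$, outside an event of probability $\exp(-c\ell^4)$. The rest of the proof is deterministic.

Suppose that
\begin{equation}\label{eq:sources}
\|f'_i\|_*\le t_i,\qquad\|f_i\|_*\le t_i\xi_*
\end{equation}
for all $i\le j$. Then the truncations have no effect, and both $b_j$ and $\beta_j/\xi_*$ have the form $\sum_{i\le j}H_{j-1}\cdots H_iF_i$. The terms with $i=j$ or $j=1$ are bounded directly by (\ref{eq:sources}). In the others, $H_{j-1}\cdots H_i$ is within $C\ell\exp(-\ell^3)$ of $Q^t$, so (\ref{eq:average}) applies. There are at most $\ell+1$ terms, and (\ref{eq:induction}) follows at rank $j$.

\emph{Step 2: operator bounds.} Suppose that (\ref{eq:induction}) holds up to rank $j$. For $i\le j$, let $\alpha_i$ be the best constant such that
\[
|W_iu|_x\le\alpha_i\max_{2\le a\le d+2}\ \sup_{B(x,r_i)}|\nabla^au|\qquad\text{whenever }\nabla u(x)=0 .
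\]
For general $u$, subtracting a linear function gives the same bound with the extra term $C|\nabla u(x)|\,\|b_i\|_*$. Let $w_i=\|W_i\|_{(r_i)}$ and $\gamma_i=\|W_iG_i\|_{(2r_i)}+\exp(-\ell^3)$. On $\Omega$, we have $w_0+\alpha_0\le C\delta_0$.

Split $G_ig$ into the terms $t<p$ and the rest. By (\ref{eq:heat}), the rest has gradient at most $CL_i\sup|g|$, and derivatives of orders $2,\dots,d+2$ at most $C\ell\sup|g|$. The suprema are over balls of radius $r_i$. Thus
\begin{equation}\label{eq:gamma}
\gamma_i\le C\big(w_i+L_i\|b_i\|_*+\ell\alpha_i\big)+\exp(-\ell^3).
\end{equation}
If $\nabla u(x)=0$, then $|\nabla u|\le2r_i\sup|\nabla^2u|$ on $B(x,2r_i)$. Since $\|H_i+W_iG_i\|_{(2r_i)}\le1+\gamma_i$, we obtain
\[
w_{i+1}\le(1+\gamma_i)w_i,\qquad\alpha_{i+1}\le(1+\gamma_i)\big(\alpha_i+Cr_i\|b_i\|_*\big).
\]
Because $d\ge2$, (\ref{eq:induction}) gives $L_i\|b_i\|_*\le\delta_1$. As long as the previous $\g_{}$'s are at most $1/\ell$, the product of the factors $1+\gamma_i$ is at most $3$. By induction on $i\le j$,
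\[
w_i\le C\delta_0,\qquad\alpha_i\le C\ell^3\delta_1,\qquad\gamma_i\le C\ell^4\delta_1\le1/\ell .
\]
Next, $|\hat G_j|\le C\min(L_j^2,\xi_*^{-2})\le CL_j/\xi_*$. The identity $c_j\hat G_je=W_jG_je-\hat G_j\beta_j$ then gives $|c_j\hat G_j|\le C\ell^4\delta_1$. Since $\ell^4\delta_1^2=\delta_0/\ell$, we get (\ref{eq:sources}) for $i=j+1$, which closes the induction.

\emph{Step 3: the last scale.} On periodic functions, the proof of (\ref{eq:gamma}) applies to $G$ in place of $G_J$, thanks to the exponential decay of $Q^t-\Pi$. Hence $\cA$ has norm at most $C\ell^4\delta_1\le1/4$. We have $\cA e=ze+\beta$, where $z=c_J/(1-\kappa(\xi))$ and $\beta=\beta_J/(1-\kappa(\xi))$. As $\xi_*\ge1/L$,
\[
\|\beta\|_*\le C\delta_1L^{-d/2}/\xi_*\le C\delta_1,\qquad|z|\le1/4 .
\]
Finally, $\cA^ie=z^ie+\sum_{a<i}z^a\cA^{i-1-a}\beta$ and $\int e\,dx=0$. The sum in the statement is therefore at most $CL^d\|\beta\|_*$.
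\end{proof}

\subsubsection{Extracting the expansion}

Replace $W$ by $\tau W$, with $\tau\in\mathbb C$, and let $\cA_\tau$ be the resulting operator $W_JG$. Then
\[
\Psi(\tau)=\sum_{1\le i\le n}\int_{\cT_L}\cA_\tau^ie\,dx=\sum_{i\ge1}\Psi_i\tau^i
\]
is a polynomial of degree at most $n2^J\le n^2$. By (\ref{eq:stein}), $\nu(g)=\int g\,dx+\nu(\cA_1g)$ for every periodic $g$. Iterating this identity and using Lemma~\ref{lem:scales} gives $|\nu(e)-\Psi(1)|\le L^d4^{-n}$.

To identify the coefficients, consider the formal series $\nu_\tau(g)=\sum_{i\ge0}\tau^i\int(WG)^ig\,dx$. It satisfies $\nu_\tau(1)=L^d$ and $\nu_\tau(I-Q)=\tau\nu_\tau W$. The derivation of (\ref{eq:stein}) is algebraic, so it applies to $\nu_\tau$. Since $\cA_\tau$ has no constant term, $\nu_\tau(e)$ and $\Psi(\tau)$ agree up to degree $n$. Hence $\Psi_i=\int(WG)^ie\,dx$ for $i\le n$.

Now apply Lemma~\ref{lem:scales} at $\lceil n^2\rceil+1$ equally spaced points of the circle $|\tau|=\delta_0/\delta$. Discrete Fourier inversion gives $|\Psi_i|\le(\delta/\delta_0)^iL^{d/2}/\xi_*$. Summing over $i>q$ and taking a union bound over the polynomially many values of $\tau$ and $\xi$ proves Theorem~\ref{thm:main}. \qed

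\section{Local properties of the nearest neighbours kernel}
\label{sec:local}

From now on, $\ell^{C_0}\le k\le n$ with $C_0=C_0(d)$ large, and $\eps=k^{-1/2}$. The process $\eta$ has intensity $\lambda=k/\omega$, so that a unit ball contains $k$ points on average. Let
\[
m=\eta/\lambda,\qquad\rho=m-dx .
\]
For $x\in\cT_L$, let $R(x)$ be the distance from $x$ to the $k$-th nearest point of $\eta\setminus\{x\}$, capped at $2$. Let $K(x,\cdot)$ give mass $1/k$ to each point of $\eta\setminus\{x\}$ in $B(x,R(x))$. Tied points share the last available mass equally, and any mass missing because of the cap stays at $x$. Almost surely, ties occur only on a set which is negligible for both $dx$ and $m$.

We set $V=K-Q$ and $m_0=dx\,K$, and we introduce
\[
s(x,y)=1_{|x-y|\le R(x)}-1_{|x-y|\le1},\qquad\dot Vg=Q(g\rho)-(Sg)\,Q\rho .
\]
The kernel $\dot V$ is the linear part of $V$. In the absence of ties and capping,
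\begin{equation}\label{eq:Bahadur}
\omega(V-\dot V)g(x)=\int\big(g(y)-Sg(x)\big)s(x,y)\,m(dy)-\big(g(x)-Sg(x)\big)m(\{x\}).
\end{equation}
This is a spatial form of Bahadur's representation of quantiles \cite{Bahadur}.

\subsection{Uniform estimates}

Let $\Omega$ be the event that $|\rho(e_\xi1_A)|\le\ell^5\eps(|A|^{1/2}+\eps)$ for all $|\xi|\le n$ and every set $A$ which is an intersection or a difference of two balls of radii at most $5$. Then $\PP(\Omega)\ge1-\exp(-\ell^3)$. Indeed, Bernstein's inequality gives the bound on a net of parameters of mesh $n^{-C}$. Every other set differs from one in the net within a bounded number of thin annuli, taken from a family of polynomial size, and these annuli contain at most $\ell^4$ points each.

By Fourier inversion, $e_\xi$ may be replaced on $\Omega$ by any function of bounded $C^{d+2}$ norm, at the cost of a constant. It follows that, on $\Omega$ and uniformly in $x$,
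\begin{gather}
R(x)-1\prec\eps,\qquad R(x)^d=1-Q\rho(x)+O_\prec(\eps^{3/2}),\label{eq:radius}\\
Kg(x)=Q(gm)(x)+O_\prec\big(\eps\sup\nolimits_{B(x,2)}|g|\big).\label{eq:crude}
\end{gather}
Suppose now that the derivatives of $g$ of orders $1,\dots,d+3$ are bounded by $C$ on $B(x,5)$, and that $|x-x'|\le1$. Then, still on $\Omega$,
\begin{gather}
\dot Vg(x)\prec\eps,\qquad(V-\dot V)g(x)\prec\eps^{3/2},\label{eq:smooth}\\
|\dot Vg(x)-\dot Vg(x')|+|Q\rho(x)-Q\rho(x')|\prec\eps|x-x'|^{1/2}+\eps^2.\label{eq:modulus}
\end{gather}
For $y\in\eta$, the set $\{x:|x-y|\le R(x)\}$ lies between two balls centred at $y$ with radii $1+O_\prec(\eps)$. Hence $m_0$ and $m_0K$ have densities $1+O_\prec(\eps)$ with respect to $m$, and $Qm_0=1+O_\prec(\eps)$.

All the variables below are bounded by a fixed power of $n+\eta(\cT_L)$. The complement of $\Omega$ thus contributes less than any negative power of $n$ to their moments, and we will not mention it again.

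\begin{lemma}\label{lem:assumption}
The kernel $W=KV$ satisfies Assumption~\ref{ass:main} with $M=1/\eps$ and $\delta=\ell^C\eps$. If $\nu K=\nu$, then $\nu(I-Q)=\nu W$.
\end{lemma}

\begin{proof}
Items (i) and (ii) are clear. The measure $V(x,\cdot)$ has total variation at most $2=2\eps M$. By (\ref{eq:crude}) and the definition of $\Omega$, it gives mass $O_\prec(\eps)$ to unit balls and to the functions $e_\xi$, $|\xi|\le n$. Hence $Vg(x)\prec\eps|g|_x$.

The function $Q(gm)$ is a mixture of indicators of unit balls, and the error in (\ref{eq:crude}) is $O_\prec(\sup|g|/M)$. Hence $|Kg|_x\prec\sup_{B(x,4)}|g|$, and (iii) follows. Finally, $\nu(I-Q)=\nu V=\nu KV$.
\end{proof}

\subsection{Integrals over the shell}

The function $s(x,y)$ does not change when a point is added to $\eta$ at $x$ or at $y$. This makes the following second moments computable.

\begin{lemma}\label{lem:shell}
Let $\psi(x,y)$ be deterministic, bounded by $1$, and zero unless $x\in U\subset\cT_L$. Write $u=\psi s$. Then
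\begin{gather}
\Big\|\iint u\,dx\,\rho(dy)\Big\|_2^2+\Big\|\iint u\,\rho(dx)\,dy\Big\|_2^2\prec|U|\eps^4,\label{eq:single}\\
\Big\|\iint u\,\rho(dx)\rho(dy)\Big\|_2^2=\frac1{\lambda^2}\iint\EE\Big[u(x,y)\,\overline{\big(u(x,y)+u(y,x)\big)}\Big]dx\,dy+O_\prec(|U|\eps^6).\label{eq:double}
\end{gather}
The double integral in (\ref{eq:double}) has second moment $O_\prec(|U|\eps^5)$ and is orthogonal to $\rho(g)$ for every bounded deterministic $g$. Moreover, for every $y$,
\begin{equation}\label{eq:indegree}
\Big\|\int s(x,y)\,\rho(dx)\Big\|_2\prec\eps^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $D_zF=F(\eta+\delta_z)-F(\eta)$. We expand each second moment as an integral of $s(x,y)s(x',y')$ and use Mecke's formula \cite{LP}, as in the proof of the isometry for Skorokhod integrals. The result is a sum over the partial matchings between the primed and the unprimed variables integrated against $\rho$. Two matched variables are identified and contribute a factor $1/\lambda\le C\eps^2$. An unmatched variable $z$ applies $D_z$ to the factor in which it does not appear. All the remaining integrals are with respect to Lebesgue measure. The same rule proves the orthogonality, since at least one operator $D_z$ then acts on $g$.

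By (\ref{eq:radius}), we may restrict to $|x-y|,|x'-y'|=1+O_\prec(\eps)$. Each of these conditions defines a shell of volume $O_\prec(\eps)$. Let $B$ be the open ball with centre $x$ and radius $|x-y|$, let $N=\eta(B\setminus\{x\})$, and define $B'$, $N'$ likewise. With $H=1_{(-\infty,k-1]}$, we have $s(x,y)=H(N)-1_{|x-y|\le1}$. Applying $i\ge1$ operators $D_z$ gives the forward difference $\Delta^iH(N)$ if all the added points lie in $B$, and $0$ otherwise. In particular, such terms vanish unless $r=|x-x'|\le4$.

For $i=1,2$, let $E_i=|\EE[\Delta^iH(N)\Delta^iH(N')]|$. If $P$ is Poisson with mean $a$, then
\[
\sup_j|\EE\Delta^iH(j+P)|\le Ca^{-i/2},\qquad\EE|\Delta^iH(P)|\le Ca^{-1/2}.
\]
One of the sets $B\setminus B'$ and $B'\setminus B$ has volume at least $cr$. Conditioning on the points outside it gives
\[
E_1\le C\eps^2r^{-1/2},\qquad E_2\le C\eps^3r^{-1}.
\]
If $r\ge\ell^C\eps$, both sets have volume at least $cr$. Conditioning on $\eta(B\cap B')$ then gives $E_2\le C\eps^4r^{-2}$. As $d\ge2$, these bounds on $E_1$ and $E_2$ have integrals in $x'$ of order $O_\prec(\eps^2)$ and $O_\prec(\eps^4)$.

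In (\ref{eq:single}), there are two shells, multiplied by either $1/\lambda$ or $E_1$. This gives $O_\prec(|U|\eps^4)$.

In (\ref{eq:indegree}), the matched term is $O_\prec(\eps/\lambda)$. The other term is the integral of $E_1$ over $x,x'$ in the shell around $y$. It is $O_\prec(\eps^4)$, because $r^{-1/2}$ is integrable on the sphere.

In (\ref{eq:double}), the two complete matchings give the main term, which is $O_\prec(|U|\eps^5)$. If only $x=x'$ is matched, we need $|x-y'|<|x-y|<|x-y'|$, so the term vanishes. If only $y=y'$ is matched, the previous paragraph gives $O_\prec(|U|\eps^4/\lambda)$. If only $x=y'$, or only $y=x'$, is matched, then $r\ge1/2$ and the same bound holds. The empty matching gives two shells multiplied by $E_2$, which is $O_\prec(|U|\eps^6)$.
\end{proof}

\subsection{Linearization}

If $\Theta$ is a deterministic function of $j\le3$ variables, each in a ball of radius $C$, then
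\begin{equation}\label{eq:poly}
\Big\|\int\Theta\,d\rho^{\otimes j}\Big\|_2\le C\eps^j\sup|\Theta| .
\end{equation}
Indeed, $\EE\rho^{\otimes2j}$ is a sum over partitions without singletons, and a block of size $a\ge2$ has weight $\lambda^{1-a}\le C\eps^a$.

Averaging improves the error $\eps^{3/2}$ in (\ref{eq:smooth}). To state this, let
\[
[g]_z=\osc_{B(z,10)}g+\sup_{0<t\le1}\frac1t\int_{B(z,10)}\osc_{B(y,t)}g\,dy .
\]
This quantity is at most $C$ for $1$-Lipschitz functions, and for indicators of unit balls and of cubes of diameter at most $1$.

\begin{lemma}\label{lem:linear}
Let $g$ and $\chi$ be deterministic, with $|\chi|\le1_{B(z,4)}$. Any two of the variables
\[
m_0(\chi Vg),\qquad m(\chi Vg),\qquad m(\chi\dot Vg),\qquad\int\chi\dot Vg\,dx
\]
differ by $O_\prec(\eps^2[g]_z)$ in $L^2(\PP)$.
\end{lemma}

\begin{proof}
We may assume that $[g]_z=1$ and that $|g|\le1$ on $B(z,10)$. By (\ref{eq:crude}) and Mecke's formula, $\|m(|\chi Vg|)\|_2\prec\eps$. As $dm_0/dm=1+O_\prec(\eps)$, this compares the first two variables. The last two are compared by (\ref{eq:poly}).

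For the middle pair, integrate (\ref{eq:Bahadur}) against $\chi m$. The atom contributes $O(\eps^2)$. In the double integral, write $m=dx+\rho$ in each variable. The three terms containing $\rho$ are $O_\prec(\eps^2)$ by Lemma~\ref{lem:shell}. In polar coordinates around $x$, the fourth is at most
\[
\ell^C\eps\int|\chi(x)|\,S\big(\osc_{B(\cdot,\ell^C\eps)}g\big)(x)\,dx\prec\eps^2.\qedhere
\]
\end{proof}

\section{Invariant measure of random walks on nearest neighbours graphs}
\label{sec:graph}

\subsection{Context and statement}

Let $\mu$ be the uniform measure on $\cT=(\RR/\ZZ)^d$, and let $\mathcal X_n$ be a Poisson process with intensity $n\mu$. Consider the walk which jumps from a point of $\mathcal X_n$ to one of the $k$ nearest other points, chosen uniformly. Counting each point as its own neighbour, as in \cite{Bonis}, only shifts $k$ by one in the invariant measure. Let $\pi_{k,n}$ be any measurable choice of invariant probability measure, defined arbitrarily if there are at most $k$ points. We assume that
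\[
(\log n)^{C_0}\le k=o(n),
\]
and we set
\[
\theta_n=\frac{(\omega n/k)^{1/d}}{k^{3/4}},\qquad A_d^2=\frac{4(d+2)^2}{d}\sqrt{\frac{1-p_d}{\pi}} .
\]
Here $p_d\,\omega$ is the volume of the intersection of two unit balls whose centres are at distance $1$. Note that $\theta_n\to0$ if and only if $k\gg n^{4/(3d+4)}$.

Let $\cW$ and $\cH$ be independent centred Gaussian fields, indexed by smooth real functions, with
\[
\Var\cW(\phi)=\sum_{j\in\ZZ^d\setminus\{0\}}|\hat\phi(j)|^2,\qquad\Var\cH(\phi)=\sum_{j\in\ZZ^d\setminus\{0\}}\frac{|\hat\phi(j)|^2}{|2\pi j|^2}.
\]
They are the white noise and the Gaussian free field with zero average on $\cT$. The empirical process is $\cW_n(\phi)=n^{-1/2}\sum_{x\in\mathcal X_n}(\phi(x)-\mu(\phi))$.

\begin{theorem}\label{thm:clt}
Let $d\ge2$. The following convergences hold in law, jointly for any finite family of smooth test functions.
\begin{enumerate}[label=(\roman*)]
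\item If $\theta_n\to\theta\in[0,\infty)$, then
\[
\big(\cW_n,\ \sqrt n\,(\pi_{k,n}-\mu)\big)\longrightarrow\big(\cW,\ (2+2/d)\,\cW+A_d\,\theta\,\cH\big).
\]
\item If $\theta_n\to\infty$, then
\[
\big(\cW_n,\ \theta_n^{-1}\sqrt n\,(\pi_{k,n}-\mu)\big)\longrightarrow(\cW,\ A_d\,\cH).
\]
\end{enumerate}
\end{theorem}

In the plane, $\theta_n/\sqrt n=\sqrt\pi\,k^{-5/4}$. For $k\ll n^{2/5}$, the size of the error therefore depends on $k$ alone.

The free field is created by the edges whose reverse is absent. A ball of $k$ points carries about $k^{3/2}$ of them, each with relative weight $k^{-2}$. Together they act as a white noise drift of strength $k^{-5/4}$. The main difficulty is that the drift also has fluctuations of orders $k^{-1/2}$ and $k^{-1}$, and one must show that these cancel at large scales.

\begin{theorem}\label{thm:wasserstein}
Let $d\ge2$. If $d=2$, assume also that $k\le n^{1-\alpha}$ for a fixed $\alpha>0$. Then, with constants depending only on $d$ and $\alpha$,
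\[
\EE\big[W_2(\pi_{k,n},\mu)^2\big]^{1/2}\asymp\begin{cases}
\sqrt{\log n/n}+k^{-5/4}&\text{if }d=2,\\
n^{-1/3}+n^{-1/6}k^{-13/12}&\text{if }d=3,\\
n^{-1/d}&\text{if }d\ge4.
\end{cases}
\]
\end{theorem}

This should be compared with (\ref{eq:Bonis}). For $d\ge4$, a polylogarithmic number of neighbours already gives the best order attainable by a measure with $n$ atoms.

\begin{corollary}\label{cor:efficiency}
Let $g$ be smooth with $\mu(g)=0$, and let $\mathcal X_n$ have intensity $nf_n$, where $f_n=1+g/\sqrt n$. Let $\tilde\mu_n$ be the probability measure with density proportional to $f_n^{2+2/d}$. Then $\pi_{k,n}-\tilde\mu_n$ has the limit laws given for $\pi_{k,n}-\mu$ in Theorem~\ref{thm:clt}. For a nonconstant smooth $\phi$, the estimator $\pi_{k,n}(\phi)$ of $\tilde\mu(\phi)$ is asymptotically efficient at the uniform density if and only if $k\gg n^{4/(3d+4)}$.
\end{corollary}

Efficiency is meant in the sense of the convolution theorem \cite{vdV}, among regular estimators which may use the positions of the points.

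\subsection{Proof}

Dilate the torus by $L=(\omega n/k)^{1/d}$, so that $\mathcal X_n$ becomes the process $\eta$ of Section~\ref{sec:local} and $\theta_n=L\eps^{3/2}$. On $\Omega$, the measure $\nu=L^d\pi_{k,n}$ satisfies $\nu K=\nu$. For a frequency $\xi$, we write $e=e_\xi$ and
\[
b=Ve,\qquad\psi(x,y)=e(y)-e(x),\qquad Y_\xi=\frac1\omega\iint\psi(x,y)\,s(x,y)\,\rho(dx)\rho(dy).
\]
We write $X\simeq X'$, and say that $X-X'$ is \emph{negligible}, if
\[
\|X-X'\|_2\prec\eps^{1/(4d+2)}L^{d/2}\big(|\xi|^2\eps+|\xi|\eps^{5/2}\big).
\]
All three results will follow from the next statement.

\begin{proposition}\label{pro:expansion}
Uniformly over frequencies with $|\xi|\le1$,
\[
(1-\kappa(\xi))\,\nu(e)\simeq(1-\kappa(\xi)\sigma(\xi))\,\rho(e)+Y_\xi .
\]
\end{proposition}

\subsubsection{The first-order term}

Lemma~\ref{lem:assumption} and Theorem~\ref{thm:main} with $q=2$ give
\[
(1-\kappa(\xi))\,\nu(e)\simeq\int Kb\,dx+a(GKb),\qquad\text{where }a=m_0V .
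\]
We show in Section~\ref{sec:second} that
\begin{equation}\label{eq:second}
\int Kb\,dx+a(GKb)\simeq m(b).
\end{equation}
It remains to compute $m(b)=\rho(b)+\int b\,dx$.

We will often use the following remark. Partition $\cT_L$ into $O(L^d)$ equal cubes $U_i$ with diameter in $[1/2,1]$, called cells. If $X_i$ depends only on the points within distance $C$ of $U_i$, then
\begin{equation}\label{eq:cells}
\Var\Big(\sum_iX_i\Big)\le CL^d\max_i\|X_i\|_2^2 .
\end{equation}
The sums to which we apply this are multiplied by $e(y)$ when $\eta$ is translated by $y$. They are therefore centred, and (\ref{eq:cells}) bounds their second moments.

First,
\[
\omega\,b(x)=\int\psi(x,y)1_{|x-y|\le1}\,\rho(dy)+\int\psi(x,y)s(x,y)\,m(dy).
\]
By antisymmetry, the first term has zero integral against $\rho(dx)$. Thus
\[
\rho(b)=Y_\xi+\frac1\omega\iint\psi\,s\,\rho(dx)\,dy .
\]
Since $s(x,\cdot)$ is radial, we may replace $\psi$ in the last integral by its spherical average around $x$, which is $O(|\xi|^2)$. Then (\ref{eq:single}) gives $\rho(b)\simeq Y_\xi$.

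Next, we use the fact that the drift of $K$ is exactly a gradient. The function
\[
\Phi(x)=\min_{A\subset\eta,\ \#A=k}\ \frac1k\sum_{y\in A}|y-x|^2
\]
is the squared distance to a measure of \cite{DTM}. It is Lipschitz and, for almost every $x$,
\[
\Phi(x)=\int|y-x|^2K(x,dy),\qquad\nabla\Phi(x)=-2\int(y-x)K(x,dy).
\]
An integration by parts gives
\[
\int b\,dx=\int(K-I)e\,dx=\int e(x)\int\varphi(y-x)K(x,dy)\,dx,
\]
where $\varphi(z)=e(z)-1-i\xi\cdot z-\frac12|\xi|^2|z|^2$. All the derivatives of $\varphi$ are $O(|\xi|^2)$ on $B(0,5)$. By (\ref{eq:smooth}) and (\ref{eq:cells}), we may replace $K$ by $Q+\dot V$ up to a negligible error. The kernel $Q$ contributes nothing, so that
\[
\int b\,dx\simeq\frac{\rho(e)}\omega\int_{B(0,1)}e(-z)\Big(e(z)-\sigma(\xi)-i\xi\cdot z+\tfrac12|\xi|^2(1-|z|^2)\Big)dz .
\]
The last two terms of the integrand add up to $\frac i2\xi\cdot\nabla[e(-z)(1-|z|^2)]$, whose integral vanishes. Hence $\int b\,dx\simeq(1-\kappa(\xi)\sigma(\xi))\rho(e)$. Given (\ref{eq:second}), this proves Proposition~\ref{pro:expansion}.

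\subsubsection{The limit law}

By (\ref{eq:double}) and the antisymmetry of $\psi$,
\[
\|Y_\xi\|_2^2=\frac{L^d}{2k^2}\int|e(y)-1|^2\,\PP\big(s(0,y)\ne s(y,0)\big)\,dy+O_\prec(L^d|\xi|^2\eps^6).
\]
For $|y|\le2$, the event in the integral says that exactly one of two Poisson counts is smaller than $k$. These counts have mean $k|y|^d$ and correlation $p_d$.

Set $|y|^d=1+t\eps$, and let $Z,Z'$ be standard Gaussian variables with correlation $p_d$. By the central limit theorem, the probability of the event converges to the probability that $-t$ lies between $Z$ and $Z'$. By Chebyshev's inequality, it is at most $C\min(1,t^{-2})$. The integral of the limit over $t$ is $\EE|Z-Z'|=2\sqrt{(1-p_d)/\pi}$. Therefore $\|Y_\xi\|_2^2\le CL^d|\xi|^2\eps^5$ for $|\xi|\le1$, and
\begin{equation}\label{eq:variance}
\|Y_\xi\|_2^2\sim\frac\omega d\sqrt{\frac{1-p_d}\pi}\;L^d|\xi|^2\eps^5\qquad\text{when }\xi\to0 .
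\end{equation}

Let $\phi_j(x)=\exp(2\pi ij\cdot x)$ on $\cT$, which corresponds to $\xi=2\pi j/L$. We have $\cW_n(\phi_j)=\sqrt n\,L^{-d}\rho(e)$. Define
\[
\cH_n(\phi_j)=\frac{\sqrt n\,Y_\xi}{A_d\,\theta_n(1-\kappa(\xi))L^d}.
\]
By (\ref{eq:variance}), $\|\cH_n(\phi_j)\|_2\to1/|2\pi j|$ for fixed $j\ne0$. For $|\xi|\le1$, Proposition~\ref{pro:expansion} reads
\begin{equation}\label{eq:rescaled}
\Big\|\sqrt n\,\pi_{k,n}(\phi_j)-\frac{1-\kappa\sigma}{1-\kappa}(\xi)\,\cW_n(\phi_j)-A_d\theta_n\cH_n(\phi_j)\Big\|_2\prec\eps^{1/(4d+2)}\Big(1+\frac{\theta_n}{|j|}\Big).
\end{equation}
The ratio $(1-\kappa\sigma)/(1-\kappa)$ is at least $1$ for $|\xi|\le1$, and it tends to $2+2/d$ as $\xi\to0$.

For $1\le|\xi|\le n$, Theorem~\ref{thm:main} with $q=1$ gives $(1-\kappa(\xi))\nu(e)=\int KVe\,dx+O_\prec(\eps^2L^{d/2})$ in $L^2(\PP)$. Adding a point changes $K(x,\cdot)$ by at most $C/k$ in total variation, and only for $x$ within distance $2$. It thus changes $\int KVe\,dx$ by at most $C/k$. The Poincar\'e inequality $\Var F\le\lambda\int\EE|D_zF|^2dz$ of \cite{LP} bounds the second moment of this centred variable by $CL^d\eps^2$. Together with (\ref{eq:rescaled}), this shows that, for $C_0$ large enough,
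\begin{equation}\label{eq:fourier}
\|\pi_{k,n}(\phi_j)\|_2^2\le\frac Cn\Big(1+\frac{\theta_n^2}{|j|^2}\Big),\qquad0<|j|\le n.
\end{equation}

For $|j|>n$, we use $|\pi_{k,n}(\phi_j)|\le1$. These bounds reduce Theorem~\ref{thm:clt} to trigonometric polynomials. If $k>n^{9/20}$, then $\theta_n\to0$, and the theorem follows from (\ref{eq:rescaled}) and the central limit theorem for $\cW_n$.

Suppose that $k\le n^{9/20}$. It is enough to show that $(\cW_n,\cH_n)\to(\cW,\cH)$. The covariances converge, since distinct frequencies are orthogonal by translation invariance and the two fields are orthogonal by Lemma~\ref{lem:shell}.

Take a nontrivial real linear combination of Fourier coefficients of the two fields, and split it according to the cell containing $x$. This gives $O(L^d)$ summands whose dependency graph has bounded degree. On $\Omega$, we have $\int\psi\,s\,\rho(dy)\prec|\xi|\eps^{3/2}$. Each summand is therefore $O_\prec(\eps^{-1}L^{-d/2})=O_\prec(k/\sqrt n)$, and may be truncated at $n^{-1/25}$. Theorem~2 of \cite{Janson} states that a sum of $N$ variables bounded by $A$, with a dependency graph of bounded degree and standard deviation $v$, is asymptotically normal if $N^{1/q}A/v\to0$ for some integer $q$. It applies with $q=26$, which proves Theorem~\ref{thm:clt}. \qed

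\medskip
In Corollary~\ref{cor:efficiency}, the log-likelihood ratio is $\cW_n(g)-\mu(g^2)/2+o_\PP(1)$. By Theorem~\ref{thm:clt} and Le Cam's third lemma \cite{vdV}, the change of intensity shifts $\cW$ by $g$ and leaves $\cH$ unchanged. This matches the change of centring, because $\sqrt n(\tilde\mu_n-\mu)\to(2+2/d)g\,d\mu$. The same derivative shows that the optimal asymptotic variance is $(2+2/d)^2\Var\cW(\phi)$. It is attained exactly when $\theta_n\to0$. \qed

\subsubsection{The Wasserstein distance}

Let $\pi^t$ be obtained by running the heat flow from $\pi_{k,n}$ for time $t=n^{-2/d}$, and let $v$ solve $-\Delta v=\pi^t-\mu$. We have $W_2(\pi_{k,n},\pi^t)^2\le2dt$ and, by \cite{Peyre}, $W_2(\pi^t,\mu)^2\le4\int|\nabla v|^2$. By (\ref{eq:fourier}),
\[
\EE\int|\nabla v|^2\le\frac Cn\sum_{j\ne0}\exp(-ct|j|^2)\Big(\frac1{|j|^2}+\frac{\theta_n^2}{|j|^4}\Big).
\]
The first part of the sum gives $C\ell/n$ if $d=2$, and $Cn^{-2/d}$ otherwise. The second gives $C\theta_n^2/n$ if $d\le3$, and at most $Cn^{-2/d}$ otherwise. These are the upper bounds of Theorem~\ref{thm:wasserstein}.

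For the lower bounds, we have $W_2(\pi_{k,n},\mu)\ge c|\pi_{k,n}(\phi_j)|$ when $|j|=1$. By (\ref{eq:rescaled}), this gives $\EE W_2^2\ge c\theta_n^2/n$. Also, a measure with $N$ atoms is at distance at least $cN^{-1/d}$ from $\mu$.

There remains the case $d=2$, $\theta_n^2\le\ell$, in which $\EE\int|\nabla v|^2\le C\ell/n$. We follow the lower bound argument of \cite{AST,BL}. Let $N=\min(n^{1/4},L/2\pi)$, so that $\log N\ge c\alpha\ell$, and let
\[
u=\frac1{\sqrt n}\sum_{0<|j|\le N}\frac{\cW_n(\phi_j)}{|2\pi j|^2}\,\phi_{-j}.
\]
The fourth moment formula for Poisson integrals gives
\[
\EE\int|\nabla u|^4\le C(\ell/n)^2+CN^4/n^3\le C(\ell/n)^2 .
\]
By (\ref{eq:rescaled}) and the orthogonality of $\cW_n$ and $\cH_n$, we have $\EE\int\nabla u\cdot\nabla v\ge c\alpha\ell/n$.

For $z>0$, the Lipschitz truncation lemma (see \cite{AST}) provides a $Cz$-Lipschitz function $u_z$ which equals $u$ outside a set of measure $Cz^{-4}\int|\nabla u|^4$. Hence $\int|\nabla(u-u_z)|^2\le Cz^{-2}\int|\nabla u|^4$. Since the heat flow contracts $W_2$, testing $\pi^t-\mu$ against $u_z$ gives
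\[
Cz\,\EE W_2(\pi_{k,n},\mu)\ge c\alpha\,\frac\ell n-\frac Cz\Big(\frac\ell n\Big)^{3/2}.
\]
Taking for $z$ a large multiple of $\sqrt{\ell/n}$ completes the proof of Theorem~\ref{thm:wasserstein}. \qed

\section{Cancellation of the second-order terms}
\label{sec:second}

We now prove (\ref{eq:second}), with $|\xi|\le1$. Define $h$ on the sample by $mK=(1+h)m$, so that $k(1+h)$ is the in-degree. Since $G=I-\Pi+QG$ and $a(1)=0$,
\[
\int Kb\,dx+a(GKb)-m(b)=\underbrace{m(hb)}_{Z_1}+\underbrace{(a-\rho)(Kb)}_{Z_2}+\underbrace{a(QGKb)}_{Z_3}.
\]
We will replace each factor by its linear part, and then show that the resulting quadratic form nearly vanishes. The linear parts are
\[
\dot b=\dot Ve,\qquad\dot h=(I-S)Q\rho,\qquad\dot a(g)=\int\dot Vg\,dx=\rho\big((I-QS)g\big).
\]

\subsection{The term $Z_1$}

For $y\in\eta$,
\[
h(y)=Q\rho(y)+\frac1\omega\int s(x,y)\,dx+\frac1\omega\int s(x,y)\,\rho(dx)-\frac1k .
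\]
Let $v$ be a unit vector and $t=1+O_\prec(\eps)$. By (\ref{eq:radius}) and (\ref{eq:modulus}), $R(y+tv)^d=1-Q\rho(y+v)+O_\prec(\eps^{3/2})$. In polar coordinates, the second term is therefore $-SQ\rho(y)+O_\prec(\eps^{3/2})$. The third is controlled by (\ref{eq:indegree}) and Mecke's formula. Thus, for each cell $U$,
\begin{equation}\label{eq:hrem}
\Big\|\int_U|h-\dot h|\,dm\Big\|_2\prec\eps^{3/2}.
\end{equation}

Let $g$ be the indicator of a cube contained in $U$. We have $m(gh)=m(Vg)+\rho((Q-I)g)$ and $\int g\dot h\,dx=\dot a(g)+\rho((Q-I)g)$. Lemma~\ref{lem:linear} and (\ref{eq:poly}) then give
\begin{equation}\label{eq:weak}
\|m(g(h-\dot h))\|_2\prec\eps^2,\qquad\|m(g(b-\dot b))\|_2\prec|\xi|\eps^2 .
\end{equation}
We now write
\[
\int_Uhb\,dm-\int_U\dot h\dot b\,dx=\int_U(h-\dot h)(b-\dot b)\,dm+\int_U\dot h\dot b\,d\rho+\int_U\dot h(b-\dot b)\,dm+\int_U\dot b(h-\dot h)\,dm .
\]
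The first two terms are $O_\prec(|\xi|\eps^3)$ in $L^2(\PP)$, by (\ref{eq:smooth}), (\ref{eq:hrem}) and (\ref{eq:poly}).

For the last two, split $U$ into cubes with side comparable to $t=\eps^{1/(2d+1)}$. On each cube, replace the first factor by its value at the centre. The replacement error is bounded by (\ref{eq:modulus}) together with (\ref{eq:smooth}) or (\ref{eq:hrem}). What remains is bounded by (\ref{eq:weak}). The total is
\[
O_\prec\big(|\xi|\eps^{5/2}t^{1/2}+|\xi|\eps^3t^{-d}\big)=O_\prec\big(|\xi|\eps^{5/2+1/(4d+2)}\big).
\]
By (\ref{eq:cells}), we conclude that $Z_1\simeq\int\dot h\,\dot b\,dx$.

\subsection{The term $Z_2$}

Let $w=Kb-Q\dot b$. By (\ref{eq:crude}) and Lemma~\ref{lem:linear} with $\chi=1_{B(x,1)}$,
\begin{equation}\label{eq:w}
\|w(x)\|_2\prec|\xi|\eps^2 .
\end{equation}
This bound still holds after adding a point at $x$, since doing so changes $w$ by at most $C|\xi|/k$. As $a=m_0K-m_0Q$, we have $|a-\rho|\le\ell^C\eps\,(m+dx)$ on $\Omega$. By Mecke's formula, each cell contributes $O_\prec(|\xi|\eps^3)$ to $(a-\rho)(w)$, which is therefore negligible.

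Next, $(a-\rho)(Q\dot b)=\int Q(a-\rho)\,\dot b\,dx$. Lemma~\ref{lem:linear} with $g=1_{B(x,1)}$ gives $\|Q(a-\dot a)(x)\|_2\prec\eps^2$, while $Q(\dot a-\rho)=-Q^2S\rho$. Using (\ref{eq:cells}) again, we obtain $Z_2\simeq-\int(Q^2S\rho)\,\dot b\,dx$.

\subsection{The term $Z_3$}

By translation invariance, $\EE Kb=\EE w=ze$ for some number $z$. Reflection invariance shows that $z=\EE[W(\operatorname{Re}e-1)(0)]$, so that $z\prec\eps|\xi|^2$ by Lemma~\ref{lem:assumption} and (\ref{eq:norm}). We have
\begin{equation}\label{eq:Z3}
Z_3-\dot a(QGQ\dot b)=\frac{z\kappa(\xi)}{1-\kappa(\xi)}\,a(e)+(a-\dot a)\big(QG(Kb-ze)\big)+\dot a\big(QG(w-ze)\big).
\end{equation}
Lemma~\ref{lem:linear} and (\ref{eq:cells}) give $\|a(e)\|_2\prec L^{d/2}(|\xi|^2\eps+|\xi|\eps^2)$, so the first term is negligible.

The other two terms are not local. Let $\Gamma$ be the convolution kernel of $QG$, let $x_i$ be the centre of $U_i$, and let $\gamma_{ij}=\sup_{y\in U_j}[\Gamma(\cdot-y)]_{x_i}$. Up to a constant kernel, $QG=Q+\dots+Q^{t-1}+Q^tG$, where we fix $t=t(d)$ large. The kernel of $Q$ is a multiple of the indicator of a ball. Those of $Q^2,\dots,Q^{t-1}$ are Lipschitz with bounded support. For $Q^tG$, we use the Sobolev embedding on balls and Parseval's identity. This gives
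\[
\sum_j\gamma_{ij}^2\le C+\frac C{L^d}\sum_{\zeta\ne0}\frac{|\zeta|^2(1+|\zeta|)^{2d}\kappa(\zeta)^{2t}}{(1-\kappa(\zeta))^2}\le C\ell .
\]

Write $a=\sum_ia_i$ and $\dot a=\sum_i\dot a_i$, where $a_i(g)=m_0(1_{U_i}Vg)$ and $\dot a_i(g)=\int_{U_i}\dot Vg\,dx$. The measure $\EE a$ is translation invariant with total mass zero, so it vanishes. We may thus replace each $a_i$ by $a_i-\EE a_i$. Each of the last two terms of (\ref{eq:Z3}) then has the form
\[
\sum_{i,j}X_{ij},\qquad X_{ij}=\int_{U_j}\alpha_i(y)\beta(y)\,dy .
\]
Here $\alpha_i(y)$ is centred and depends on the points near $U_i$, while $\beta(y)$ is centred and depends on the points near $y$.

In the first of the two terms, $\|\alpha_i(y)\|_2\prec\eps^2\gamma_{ij}$ by Lemma~\ref{lem:linear}, and $\beta\prec|\xi|\eps$ on $\Omega$. In the second, Bernstein's inequality gives $\alpha_i(y)\prec\eps\gamma_{ij}$ outside an event of probability $\exp(-\ell^3)$, and $\|\beta(y)\|_2\prec|\xi|\eps^2$ by (\ref{eq:w}). In both cases, $\|X_{ij}\|_2\prec|\xi|\eps^3\gamma_{ij}$.

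The variables $X_{ij}$ and $X_{i'j'}$ are uncorrelated if the two pairs of cells are far from each other, or if one of the four cells is far from the three others. Each $X_{ij}$ is thus correlated with at most $C$ others. The sum is centred, and its variance is at most $C\sum_{i,j}\|X_{ij}\|_2^2\prec L^d|\xi|^2\eps^6$. Hence
\[
Z_3\simeq\int\big(Q^2G(I-QS)\rho\big)\,\dot b\,dx .
\]

\subsection{The quadratic form}

Adding the three estimates gives $Z_1+Z_2+Z_3\simeq\int(\Lambda\rho)\,\dot b\,dx$, where $\Lambda$ is a convolution operator. At nonzero frequencies, its symbol is
\[
\Lambda=\kappa(1-\sigma)-\kappa^2\sigma+\kappa^2\,\frac{1-\kappa\sigma}{1-\kappa}=\frac{\kappa(1-\sigma)}{1-\kappa}.
\]
This extends to a smooth even function on $\RR^d$, with $|\Lambda(\zeta)|+|\nabla\Lambda(\zeta)|\le C(1+|\zeta|)^{-(d+1)/2}$. We may use the extension at $\zeta=0$ as well. Indeed, this changes the integral by a bounded multiple of $L^{-d}|\xi|^2\rho(1)\rho(e)$, which is negligible.

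Since $\dot b=Q(e\rho)-\sigma(\xi)\,e\,Q\rho$, Parseval's identity gives
\[
\int(\Lambda\rho)\,\dot b\,dx=\frac1{L^d}\sum_{\zeta+\zeta'=\xi}\Lambda(\zeta)\big(\kappa(\zeta)-\sigma(\xi)\kappa(\zeta')\big)\,\rho(e_\zeta)\rho(e_{\zeta'}).
\]
We may replace the coefficient by its symmetrization in $(\zeta,\zeta')$, which is
\[
c_\zeta=\frac12\big(\Lambda(\zeta)-\Lambda(\zeta')\big)\big(\kappa(\zeta)-\kappa(\zeta')\big)+\frac{1-\sigma(\xi)}2\big(\Lambda(\zeta)\kappa(\zeta')+\Lambda(\zeta')\kappa(\zeta)\big).
\]
Both $\Lambda$ and $\kappa$ are even, and $\zeta'=\xi-\zeta$. The terms of first order in $\xi$ have therefore cancelled:
\[
|c_\zeta|\le C|\xi|^2(1+|\zeta|)^{-d-1}.
\]

The quadratic form is the integral of $L^{-d}\sum c_\zeta e_\zeta(y)e_{\zeta'}(y')$ against $\rho(dy)\rho(dy')$. Its off-diagonal part has second moment $2\lambda^{-2}\sum|c_\zeta|^2\le CL^d|\xi|^4\eps^4$. Its diagonal part equals $\lambda^{-1}L^{-d}(\sum c_\zeta)\rho(e)$, whose norm is at most $CL^{d/2}|\xi|^2\eps^3$. Both are negligible. This proves (\ref{eq:second}), and with it Proposition~\ref{pro:expansion}. \qed

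\end{document}
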